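# Universal adversarial perturbations of trained wide networks: a sharp staircase in the sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal adversarial perturbation is a single small vector that changes the prediction of a network on almost every input. We determine how small it can be for infinitely wide networks of any fixed depth trained in the kernel regime, with inputs of norm of order one in dimension $d$. For arbitrary data, suppose that training starts from the standard initialization, evaluates the network $o(d^p)$ times, and ends stable to random noise. Then one perturbation of norm $O(d^{-1/(2p)})$ shifts almost all outputs by any prescribed constant. For $d^s$ samples on spheres, we obtain the exact minimal norm of a perturbation along the data manifold, for all $s$ outside a discrete set. Its exponent is a staircase of plateaus and ramps in $s$, and its constant is given by the ground state energy of a spherical spin glass. On the plateaus it matches the bound for arbitrary data, including the constant. Setting the initial output to zero does not remove the vulnerability when the labels are noisy: the test error tends to zero, yet one vanishing perturbation raises it to one.

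## 1 Introduction

Deep neural networks that classify accurately can be fooled by small changes of their input [1]. Moosavi-Dezfooli et al. [2] found that the change need not depend on the input, since one fixed vector fools a trained network on most images. Two basic questions about such universal perturbations have remained open. How small is the smallest one in a trained deep network, and does more training data remove it?

The available explanations are conditional or limited to special cases. Small universal perturbations exist if the decision boundary is flat with correlated normals, or if it is curved along shared directions [3]. Related work uses the leading singular directions of input gradients [4, 5]. These accounts do not say which geometry training produces. Common adversarial directions have been derived from training for two-layer networks on nearly orthogonal points [6], nearly orthogonal clusters [7] and data in a proper subspace [8]. Universal perturbations are also known for specially constructed classification problems [9].

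More is known about perturbations chosen separately for each input. Random networks have such perturbations of relative size about $d^{-1/2}$ because they are locally almost linear [10–12]. Bartlett et al. [11] asked whether trained networks are vulnerable for the same reason. Wang et al. [13] confirmed this for two-layer networks very close to initialization. The random initial function [14] and the interpolation of noise [15, 16] are both known to harm robustness of this kind. None of these results gives one perturbation for all inputs.

In this paper, we answer both questions for wide networks in the neural tangent kernel (NTK) regime [17, 18]. The results are as follows.

- **Arbitrary data and training procedures:** After $o(d^p)$ evaluations during training, a network that is stable to random noise has universal perturbations of norm $O(d^{-1/(2p)})$. The loss is arbitrary, and the training inputs may be chosen adaptively. No polynomial amount of data removes the vulnerability.
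- **The smallest perturbation:** For $d^s$ samples on spheres, we identify the whole limiting set of output changes that universal perturbations can cause. This gives matching upper and lower bounds with exact constants, and it shows that the first result is optimal.
- **Beyond flat and curved boundaries:** The response to a universal perturbation is asymptotically a homogeneous polynomial whose degree grows with $s$. Under the standard initialization, it is linear for $s<3/2$, quadratic for $3/2<s<7/3$, and of higher degree afterwards.

In summary, additional data moves the vulnerability to a higher order instead of eliminating it.

## 2 Preliminaries

### 2.1 Model

All limits are taken as $d\to\infty$. The symbols $O(\cdot)$ and $\lesssim$ hide constants independent of $d$. Between matrices or kernels, $\lesssim$ refers to the positive semidefinite order.

**Inputs:** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. An input is a pair $x=(c,w)$ with $c\in\{1,\dots,C\}$ and $w\in\mathbb S$. The network receives the vector $(\mu_c,\rho_cw)$, where the pairs $(\mu_c,\rho_c)\in\mathbb R^{d_0}\times(0,\infty)$ are fixed and distinct. The case $C=1$ covers any normalized data set. Larger $C$ covers concentric spheres [20] and separated classes with high-dimensional nuisance coordinates.

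**Random weights and kernels:** At infinite width, the initial function $f_0$ is a centered Gaussian field with covariance $\sigma_0^2K$, and training is governed by the NTK $\Theta$ [17, 18]. The standard initialization has $\sigma_0=1$. Subtracting the initial output gives $\sigma_0=0$. We assume

$$
K(x,x')=\sum_{j\ge0}A_j(c,c')\langle w,w'\rangle^j,\qquad \Theta(x,x')=\sum_{j\ge0}B_j(c,c')\langle w,w'\rangle^j, \tag{1}
$$

where the $C\times C$ matrices $A_j,B_j$ do not depend on $d$ and satisfy two conditions:

(i) $0\prec A_j\preceq B_j$ and $\sum_j\operatorname{tr}B_j<\infty$.

(ii) $\sum_jB_j(c,c)(1-t^j)\lesssim\sqrt{1-t}$ on $[-1,1]$.

Appendix D verifies these conditions for fully connected ReLU networks with Gaussian weights and biases and any positive number of hidden layers.

**Training:** The trained function is $f=f_0+g$. In the kernel regime, $g$ depends on $f_0$ only through the outputs computed during training. We therefore define a *learner with $N$ evaluations* as any measurable procedure of the following form. It receives side information independent of $f_0$, such as data and random seeds. It evaluates $f_0$ at $N$ adaptively chosen points. It then returns a function $g$.

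For the squared loss on distinct inputs $X=(x_1,\dots,x_N)$ with labels $y$, we have

$$
f=f_0+\Theta(\cdot,X)\,T^{-1}\big(y-f_0(X)\big),\qquad T:=\Theta(X,X)+\lambda I. \tag{2}
$$

Here $\lambda=0$ corresponds to gradient flow run to convergence, and $\lambda>0$ to a penalty on the distance from the initial weights.

### 2.2 Overview of universal perturbations

As in the manifold attack of [20], we add a vector $\delta\in\mathbb R^d$ and restore the normalization:

$$
w\oplus\delta:=\frac{w+\delta}{|w+\delta|},\qquad x\oplus\delta:=(c,w\oplus\delta),\qquad \Delta_\delta f(x):=f(x\oplus\delta)-f(x). \tag{3}
$$

The component $c$ never changes. We ask which functions $\Delta_\delta f$ can be produced by a single $\delta$ with $|\delta|\to0$.

For Gaussian $f$, the answer depends on the spectrum of the covariance of $\Delta_\delta f(x)$ across inputs. A search over $d$ coordinates can amplify an eigendirection by a factor of about $\sqrt d$, so eigenvalues much smaller than $1/d$ are of no use to the adversary. We separate the constant function, which carries the outlier, from a bulk controlled by the trace. Karakida et al. [23] used this separation for the Gram matrix of input gradients at initialization, where the outlier corresponds to the mean gradient. We apply it to finite increments of trained networks, uniformly in $\delta$.

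### 2.3 Spherical harmonics and ground state energies

The spherical harmonics of degree $j$ form a space of dimension $D_j\sim d^j/j!$. We collect a basis in a vector $Y_j(w)\in\mathbb R^{D_j}$, normalized so that

$$
\langle Y_j(w),Y_j(w')\rangle=Q_j(\langle w,w'\rangle),\qquad Q_j(1)=1,\qquad \mathbb E_wY_j(w)Y_j(w)^\top=I/D_j .
$$

Here $Q_j$ is the Gegenbauer polynomial. For a function $h$ on $\mathbb S$, we write $h_j$ for its component of degree $j$. Both $Y_j$ and $h_j$ are extended to $\mathbb R^d$ as homogeneous harmonic polynomials.

The pure spherical $j$-spin model is the centered Gaussian field on $\mathbb S$ with covariance $\langle u,u'\rangle^j$. Its maximum divided by $\sqrt d$ converges in probability to a constant $E_j>0$, the ground state energy. We have $E_1=1$ and $E_2=\sqrt2$. For $j\ge3$ the convergence is proved in [21, 22], and $E_3\approx1.657$.

## 3 Universal perturbations for arbitrary data

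### 3.1 General training procedures

**Theorem 3.1.** *Let $\sigma_0>0$. Fix an integer $p\ge1$, a number $r>0$ and a unit vector $e\in\mathbb R^C$, and set*

$$
\varepsilon=r\,d^{-1/(2p)},\qquad b=r^pE_p\,\sigma_0A_p^{1/2}e .
$$

*For every learner with $N=o(d^p)$ evaluations, there is a random vector $\delta$ such that:*

*(a) $\delta$ is uniform on the sphere of radius $\varepsilon$ and independent of $g$;*

*(b) $\sup_{x=(c,w)}\mathbb E\,|\Delta_\delta f_0(x)-b_c|\to0$.*

The proof is in Appendix B.1. Every nonzero $b\in\mathbb R^C$ arises from some $r$ and $e$.

By (a), the perturbation is pure random noise to everything that has been learned. By (b), it shifts the initial function coherently. Let $x$ be an independent test input from any distribution. We call $f$ *stable to random noise* if $\Delta_{\delta'}f(x)\to0$ in probability for an independent uniform $\delta'$ of norm $\varepsilon$. Since $\Delta_{\delta'}f_0(x)\to0$ by condition (ii), stability gives $\Delta_{\delta'}g(x)\to0$. By (a), $\Delta_\delta g(x)$ has the same law. Hence

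$$
f(x\oplus\delta)-f(x)-b_c\to0\quad\text{in probability}. \tag{4}
$$

**Remark: Adversarial training.** The proof only uses that each evaluation reveals one linear functional of the initial function. An input gradient therefore counts as $O(d)$ evaluations, and the theorem covers polynomially many steps of adversarial training in the kernel regime. With several output units, the initial functions of the other units can be included in the side information. The perturbation then raises one chosen logit and acts as random noise on the others.

### 3.2 Training with the squared loss

For the squared loss, stability can be proved. We write $\|\cdot\|_\Theta$ for the norm in the reproducing kernel Hilbert space of $\Theta$.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $f$ be given by (2) with arbitrary fixed distinct inputs. Let $y_i=f^*(x_i)+\tau\xi_i$, where $\|f^*\|_\Theta=O(1)$ and the $\xi_i$ are independent standard Gaussians. Let $\lambda,\tau\ge0$ be fixed, with $\lambda>0$ or $\tau=0$. Then*

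$$
\sup_x\mathbb E f(x)^2=O(1),\qquad \sup_x\mathbb E\,|f(x\oplus\delta)-f(x)-b_c|\to0 .
$$

The proof is in Appendix B.2. If all entries of $b$ are large, the prediction becomes positive on an arbitrarily large fraction of any test distribution. The target $f^*$ changes only by $o(1)$ under the same perturbation.

## 4 The smallest universal perturbation

### 4.1 Dependence on the sample size

We now let test inputs be uniform on $\{1,\dots,C\}\times\mathbb S$ and write $\|\cdot\|$ for the corresponding $L^2$ norm. The training set has $n$ independent uniform points on each sphere. Its labels are $y_i=y^*_{c_i}+\tau\xi_i$ for a fixed $y^*\in\mathbb R^C$, so no perturbation changes the true label. The network is given by (2), with fixed $\sigma_0,\tau,\lambda\ge0$ and $\sigma_0+\tau>0$.

Suppose that $n/d^s\to1$, where $s>0$ is not an integer. Put $k=\lfloor s\rfloor$, $p=k+1$ and $\theta=s-k$. Define

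$$
\gamma_k=\frac{1-\theta}{2k},\qquad
\gamma_p=\begin{cases}1/(2p)&(\sigma_0>0),\\ \theta/(2p)&(\sigma_0=0),\end{cases} \tag{5}
$$

with $\gamma_k=0$ when $k=0$. Let $\nu_c=\tau^2+\sigma_0^2\sum_{j>k}A_j(c,c)$ and $\beta_c=\lambda+\sum_{j>k}B_j(c,c)$. Define the positive definite matrices

$$
\Sigma_k=\frac{\operatorname{diag}(\nu)}{k!},\qquad
\Sigma_p=\begin{cases}\sigma_0^2A_p&(\sigma_0>0),\\ p!\,\tau^2B_p\operatorname{diag}(\beta)^{-2}B_p&(\sigma_0=0).\end{cases} \tag{6}
$$

**Theorem 4.1.** *Assume $\gamma_k\ne\gamma_p$. Let $\ell\in\{k,p\}$ be the index of the larger one, and put $\gamma=\gamma_\ell$. There is a random homogeneous polynomial map $\Phi:\mathbb R^d\to\mathbb R^C$ of degree $\ell$ such that the following limits hold in probability for every fixed $r>0$.*

*(a) Every perturbation acts as a constant shift on each sphere:*

$$
\sup_{|\delta|\le rd^{-\gamma}}\ \mathbb E_{x}\big(\Delta_\delta f(x)-\Phi_c(\delta)\big)^2\to0 .
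$$

*(b) The attainable shifts fill an ellipsoid. In Hausdorff distance,*

$$
\{\Phi(\delta):|\delta|\le rd^{-\gamma}\}\ \to\ \{r^\ell E_\ell\,\Sigma_\ell^{1/2}v:|v|\le1\}.
$$

The proof is in Appendix C. The smallest perturbation that produces a shift $b\neq0$ thus has asymptotic norm

$$
\big(|\Sigma_\ell^{-1/2}b|/E_\ell\big)^{1/\ell}\,d^{-\gamma}. \tag{7}
$$

Two errors compete in (5). One is the estimation error in the highest degree that the network has learned. The other is the random component in the lowest degree that it has not learned. For $\sigma_0>0$, they give the following staircase.

| Range of $s$ | $(0,1)$ | $(1,\frac32)$ | $(\frac32,2)$ | $(2,\frac73)$ | $(\frac73,3)$ | $(3,\frac{13}4)$ | $(\frac{13}4,4)$ |
|---|---|---|---|---|---|---|---|
| Exponent $\gamma$ | $\frac12$ | $\frac{2-s}2$ | $\frac14$ | $\frac{3-s}4$ | $\frac16$ | $\frac{4-s}6$ | $\frac18$ |
| Degree $\ell$ | 1 | 1 | 2 | 2 | 3 | 3 | 4 |

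On each plateau, the boundary of the ellipsoid is exactly the set of vectors $b$ in Theorem 3.1. Neither the exponent nor the constant of that theorem can be improved.

**Remark: Flat and curved boundaries.** By (a), multiplying a perturbation by $t\in[-1,1]$ multiplies its effect by $t^\ell$. The cases $\ell=1$ and $\ell=2$ are counterparts of the flat and curved models of [3]. For $\ell\ge3$, the linear and quadratic responses both vanish at the critical norm. For universal perturbations, the linear explanation considered in [11] thus ends at $s=3/2$ under the standard initialization.

### 4.2 Classification with zero initial output

Theorem 3.1 exploits the random initial function, so one may hope to defend the network by subtracting it. This defense fails under label noise.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\sigma_0=0$ and $y^*\in\{\pm1\}^C$. Then $\|f-y^*\|\to0$ in probability. Define*

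$$
\mathrm{Err}(r)=\sup_{|\delta|\le rd^{-\gamma}}\mathbb P_x\big[y^*_cf(x\oplus\delta)\le0\big],\qquad
r_*=\Big(E_\ell\max_c\sqrt{\Sigma_\ell(c,c)}\Big)^{-1/\ell}.
$$

*In probability, $\mathrm{Err}(r)\to0$ for $r<r_*$, and $\mathrm{Err}(r)\ge1/C-o(1)$ for $r>r_*$. If $r^\ell E_\ell>|\Sigma_\ell^{-1/2}y^*|$, then $\mathrm{Err}(r)\to1$.*

The proof is in Appendix C.5. For $k\ge1$, the exponent is at least $1/(4k+2)$, and it increases with $s$ when $\theta>(k+1)/(2k+1)$. In this range, more data makes the smallest universal perturbation smaller. This is a counterpart of the multiple descent of the test error [24].

## 5 Discussion

We determined the size of universal perturbations of wide trained networks at polynomial sample sizes. The upper bound holds for arbitrary data, and data on spheres attain it.

The results have several limits. The width is taken to infinity first, so we give no quantitative width requirement and do not treat feature learning. The lower bound concerns the attack (3), and perturbations that leave the data manifold may be smaller. Theorem 4.1 keeps $\lambda$ fixed, and it excludes integer $s$ and the corners $\gamma_k=\gamma_p$.

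It would also be interesting to find the best constant attainable in polynomial time. For $\ell\ge3$, the algorithm of [25] reaches the spin glass energy $2\sqrt{(\ell-1)/\ell}$, which is below $E_\ell$. This suggests a constant-factor gap between the smallest universal perturbation and the smallest efficiently computable one. We do not prove such a gap.

# Appendices

## A Auxiliary facts

### A.1 Harmonics and kernels

We use the following standard facts. See [26] for spherical harmonics.

**(S1)** We have $|Q_j|\le1$ on $[-1,1]$. For fixed $j$, Markov's polynomial inequality bounds $Q_j'$ and $Q_j''$ uniformly in $d$. In particular, $Y_j$ is $O(1)$-Lipschitz on $\mathbb S$.

**(S2)** Laplace's formula states that $Q_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most $\min(1,|t|+|\zeta|)$. For fixed $J$, it follows that

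$$
\sup_{j\ge J}|Q_j(t)|\lesssim(|t|+d^{-1/2})^J .
$$

**(S3)** We have $t^m=\sum_{j\le m}\pi_{mj}Q_j(t)$, with $\pi_{mj}\ge0$, $\sum_j\pi_{mj}=1$ and $\pi_{mm}\to1$. Thus $K=\sum_j\tilde A_jQ_j$ and $\Theta=\sum_j\tilde B_jQ_j$, where $0\preceq\tilde A_j\preceq\tilde B_j$. Dominated convergence gives $\sum_j\|\tilde A_j-A_j\|\to0$, and likewise for $\tilde B_j$. We can write

$$
f_0(c,w)=\sigma_0\sum_j\sum_{m=1}^C\tilde A_j^{1/2}(c,m)\langle G_{jm},Y_j(w)\rangle \tag{A.1}
$$

with independent standard Gaussian vectors $G_{jm}$.

**(S4)** Let $\mathcal O_u$ be the group of orthogonal maps fixing $u\in\mathbb S$, and let $P_u$ denote averaging over this group. Then $P_uh_j=h_j(u)Q_j(\langle\cdot,u\rangle)$. The kernel of $P_u$ in $L^2(\mathbb S)$ is a sum of copies of the harmonic spaces of positive degree in $d-1$ variables. Every nonzero $\mathcal O_u$-invariant subspace of this kernel therefore has dimension at least $d-1$.

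**(S5)** For $|\delta|\le1/2$, the map $\delta\mapsto w\oplus\delta$ is $O(1)$-Lipschitz. For fixed $j$ and $\varepsilon\le1/2$,

$$
|w+\varepsilon u|^{-j}=(1+\varepsilon^2)^{-j/2}+O(\varepsilon|\langle w,u\rangle|).
$$

**(S6)** Kernel regression satisfies $\|\Theta(\cdot,X)T^{-1}h(X)\|_\Theta\le\|h\|_\Theta$ and $\Theta(\cdot,X)T^{-1}\Theta(X,\cdot)\preceq\Theta$. By condition (ii),

$$
|h(c,w)-h(c,w')|^2\lesssim\|h\|_\Theta^2\,|w-w'|.
$$

Similarly, a centered field with covariance $\lesssim\Theta$ has mean squared increments $O(|w-w'|)$. We take continuous versions of all such Gaussian fields.

### A.2 Gaussian estimates

We repeatedly use *Gaussian comparison*. If $Z,Z'$ are centered Gaussian and $\operatorname{Cov}Z\preceq\operatorname{Cov}Z'$, then $\mathbb EF(Z)\le\mathbb EF(Z')$ for convex $F$. This follows from Jensen's inequality, since $Z'$ is distributed as $Z$ plus an independent centered Gaussian.

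**Lemma A.1.** *Let $(Z_a)$ be a continuous centered Gaussian process with values in a Hilbert space, indexed by a subset of a ball of radius $O(1)$ in $\mathbb R^{d+1}$. Suppose that $\mathbb E\|Z_a-Z_{a'}\|^2\le d^{O(1)}|a-a'|$. If every $\operatorname{Cov}Z_a$ has trace at most $t_1$ and largest eigenvalue at most $t_2$, then*

$$
\mathbb E\sup_a\|Z_a\|^2\lesssim t_1+t_2\,d\log d+1/d .
$$

*Proof.* Take a net of mesh $h=d^{-q}$, where $q$ is a large constant. It has $e^{O(d\log d)}$ points. Each $\|Z_a\|$ has mean at most $\sqrt{t_1}$ and Gaussian concentration with variance proxy $t_2$. This gives the bound on the net.

The subgaussian norm of $\|Z_a-Z_{a'}\|$ is at most $d^{O(1)}|a-a'|^{1/2}$. Chaining over the meshes $2^{-m}h$ bounds the $L^2$ norm of the remainder by $d^{O(1)}\sum_{m\ge0}\sqrt{2^{-m}h\,d\log(2^m/h)}$. This is at most $1/d$ when $q$ is large. ∎

**Lemma A.2.** *For fixed $j\ge1$ and a standard Gaussian vector $G$, the maximum $M_j=\max_{u\in\mathbb S}\langle G,Y_j(u)\rangle$ satisfies $M_j/\sqrt d\to E_j$ in $L^2$.*

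*Proof.* By (S3), the pure $j$-spin model can be written as $\sum_{i\le j}\sqrt{\pi_{ji}}\langle G_i,Y_i\rangle$. Call its maximum $M$. Both $M$ and $M_j$ have variance at most one, so $\mathbb EM/\sqrt d\to E_j$. Jensen's inequality and subadditivity give

$$
\sqrt{\pi_{jj}}\,\mathbb EM_j\le\mathbb EM\le\sum_{1\le i\le j}\sqrt{\pi_{ji}}\,\mathbb EM_i .
$$

The first inequality shows that $\mathbb EM_j=O(\sqrt d)$ for every fixed $j$. The terms with $i<j$ in the last sum are then $o(\sqrt d)$. ∎

## B Perturbations for arbitrary data

### B.1 Derivation of Theorem 3.1

**Construction.** Write $Y=Y_p$ and $\tilde b=\sigma_0\tilde A_p^{1/2}e$. Taking $G=\sum_me_mG_{pm}$ in (A.1) gives

$$
f_0(c,w)=\tilde b_c\langle G,Y(w)\rangle+f_1(c,w),
$$

where $f_1$ is independent of $G$ and has covariance $\lesssim\Theta$.

Let $(c_i,w_i)$ be the evaluation points. Let $\mathcal F$ be generated by the side information, $f_1$, and the numbers $\langle G,Y(w_i)\rangle$. Let $\Pi$ be the orthogonal projection onto the span of the $Y(w_i)$. Then $g$ and $\Pi$ are $\mathcal F$-measurable, and $\operatorname{rank}\Pi\le N=o(D_p)$.

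We use Gaussian conditioning, as in [12]. Each evaluation reveals a linear functional of $G$ that is determined by earlier information. By induction over the evaluations, $G$ given $\mathcal F$ is Gaussian with mean $\Pi G$ and covariance $I-\Pi$. For a fresh standard Gaussian vector $\tilde G$, the vector

$$
G'=(I-\Pi)G+\Pi\tilde G
$$

is therefore standard Gaussian and independent of $\mathcal F$.

Let $u$ maximize $\langle G',Y(\cdot)\rangle$ on $\mathbb S$, and let $M$ be the maximum. To break ties, apply an independent Haar orthogonal map, make a measurable selection, and map back. The pair $(G',u)$ is independent of $\mathcal F$, and its law is orthogonally invariant. Thus $\delta=\varepsilon u$ satisfies (a).

**Spectrum given the maximizer.** Write $G'=MY(u)+G_\perp$, where $G_\perp\perp Y(u)$. We claim that

$$
\Gamma_u:=\mathbb E[G_\perp G_\perp^\top\mid u]\lesssim(\log d)\,I . \tag{B.1}
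$$

Define the orthogonal matrix $U(O)$ by $Y(Ow)=U(O)Y(w)$. By invariance, we can take $\Gamma_{Ou}=U(O)\Gamma_uU(O)^\top$. If $\Gamma_u\neq0$, its top eigenspace is $\mathcal O_u$-invariant and orthogonal to $Y(u)$. Its dimension $q$ is then at least $d-1$ by (S4).

Let $V_u$ be the projection onto this eigenspace. Any $u$ can be rotated to $u'$ by a map $O$ with $\|O-I\|=|u-u'|$. By (S1),

$$
\|U(O)-I\|_F^2=D_p\,\mathbb E_w|Y(Ow)-Y(w)|^2\lesssim D_p|u-u'|^2 .
$$

Hence Lemma A.1 applies to the process $z\mapsto V_zG'$ on $\mathbb S$, and

$$
q\,\lambda_{\max}(\Gamma_u)=\mathbb E|V_uG'|^2\le\mathbb E\sup_z|V_zG'|^2\lesssim q+d\log d .
$$

This proves (B.1).

**The shift.** Fix $x=(c,w)$. Put $v=Y(w\oplus\varepsilon u)-Y(w)$, so that $|v|\lesssim\varepsilon$, and put $Z(u)=\langle Y(u),(I-\Pi)v\rangle$. Since $G=\Pi G+(I-\Pi)G'$, we have

$$
\Delta_\delta f_0(x)=\Delta_\delta f_1(x)+\tilde b_c\langle\Pi G,v\rangle+\tilde b_c\langle G_\perp,(I-\Pi)v\rangle+\tilde b_cMZ(u). \tag{B.2}
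$$

The first term has second moment $O(\varepsilon)$, because $\delta$ is independent of $f_1$. The vector $\Pi G=\mathbb E[G\mid\mathcal F]$ has second moment matrix at most $I$ and is independent of $v$, so the second term has second moment $O(\varepsilon^2)$. Conditioning on $u$ and $\mathcal F$ and using (B.1), the third term has second moment $O(\varepsilon^2\log d)$.

For the last term, condition on $\mathcal F$, so that $u$ is uniform. By (S1) and (S5), $Z$ is $O(\varepsilon)$-Lipschitz in $u$. The Poincaré inequality on $\mathbb S$ gives $\operatorname{Var}(Z\mid\mathcal F)\lesssim\varepsilon^2/d$.

The polynomial $Y(w+\varepsilon u)$ equals $\varepsilon^pY(u)$ plus terms of lower degree in $u$. These terms, and the constant $Y(w)$, are orthogonal in $L^2(\mathbb S)$ to every coordinate of $Y(u)$. By homogeneity and (S5),

$$
\mathbb E[Z\mid\mathcal F]=\frac{\varepsilon^p}{(1+\varepsilon^2)^{p/2}}\Big(1-\frac{\operatorname{rank}\Pi}{D_p}\Big)+O\Big(\frac{\varepsilon}{\sqrt d}\Big).
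$$

Since $\varepsilon^p=r^p/\sqrt d$, we obtain $\sqrt d\,Z\to r^p$ in $L^2$. Lemma A.2 and the Cauchy–Schwarz inequality give $MZ\to r^pE_p$ in $L^1$. All bounds are uniform in $x$, so (B.2) proves (b). ∎

### B.2 Derivation of Corollary 3.2

The covariance of $\tau\xi-f_0(X)$ is at most $\tau^2I+\sigma_0^2\Theta(X,X)\lesssim T$. By (S6), $g$ is the sum of a function of bounded $\Theta$-norm and a centered field with covariance $\lesssim\Theta$. Thus $\mathbb Ef(x)^2=O(1)$. Since $\delta$ is independent of $g$, we also have $\mathbb E(\Delta_\delta g(x))^2\lesssim\varepsilon$. Theorem 3.1(b) completes the proof. ∎

## C The smallest perturbation

### C.1 Reduction to the constant direction

**Lemma C.1.** *Let $R$ be a centered Gaussian field on the $c$-th sphere with covariance $\lesssim\Theta$. Fix $r>0$, $\gamma\in(0,1/2]$ and an integer $J>1/\gamma$. Then, uniformly over such fields,*

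$$
\mathbb E\sup_{|\delta|\le rd^{-\gamma}}\Big\|\Delta_\delta R-\sum_{j=1}^J\frac{R_j(\delta)}{(1+|\delta|^2)^{j/2}}\Big\|_{L^2(\mathbb S)}^2\to0 .
$$

*Proof.* The supremum is convex in $R$. By Gaussian comparison and scaling, we may assume that the covariance equals $\Theta$, so that the law of $R$ is orthogonally invariant. Write $\delta=\varepsilon u$. The operators $P_u$ and $\Delta_\delta$ commute.

The processes $\Delta_\delta R$ and $P_u\Delta_\delta R$, indexed by $(u,\varepsilon)$, satisfy the continuity condition of Lemma A.1. Indeed, conjugating $\mathcal O_u$ by the rotation from $u$ to $u'$ moves every evaluation point by $O(|u-u'|)$, and (S5) and (S6) apply. The same holds with $\sum_{j>J}R_j$ in place of $R$.

Consider first $(I-P_u)\Delta_\delta R$. Its covariance operator has trace $O(\varepsilon)$ and commutes with $\mathcal O_u$. By (S4), each nonzero eigenvalue has multiplicity at least $d-1$, and is therefore $O(\varepsilon/d)$. Lemma A.1 bounds the expected squared supremum by $O(d^{-\gamma}\log d)$.

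Next, put $t=\langle w,u\rangle$ and $t'=(t+\varepsilon)/\sqrt{1+2\varepsilon t+\varepsilon^2}$. Then

$$
P_u\Delta_\delta R(w)=\sum_{j\ge1}R_j(u)\big(Q_j(t')-Q_j(t)\big).
$$

The variables $R_j(u)$ are independent, and their variances have bounded sum. By (S2), the part with $j>J$ has covariance of trace $O(d^{-2\gamma J})$. Lemma A.1 with $t_2=t_1$ shows that its supremum tends to zero in $L^2$.

Finally, fix $1\le j\le J$. Both $t'-t$ and $dt'/dt-1$ are $O(\varepsilon)$. By (S1), $Q_j(t')-Q_j(t)$ is $O(\varepsilon)$-Lipschitz in $t$, so its standard deviation is $O(\varepsilon/\sqrt d)$. The mean value property of harmonic functions gives $\mathbb E_w\langle Y_j(u),Y_j(w+\varepsilon u)\rangle=\varepsilon^j$. With (S5) and $\mathbb EQ_j(t)=0$, this yields

$$
\big\|Q_j(t')-Q_j(t)-\varepsilon^j(1+\varepsilon^2)^{-j/2}\big\|_{L^2(\mathbb S)}\lesssim\varepsilon/\sqrt d .
$$

Since $\mathbb E\sup_uR_j(u)^2\lesssim d$ by Lemma A.2, the resulting squared error is $O(d^{-2\gamma})$. ∎

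### C.2 Ground state of a sum over samples

**Lemma C.2.** *Fix $j\ge1$ and $\theta\in(0,1)$, and let $m\sim d^{j-1+\theta}$. For $i\le Cm$, let $w_i$ be uniform on $\mathbb S$ and $\xi_i$ standard Gaussian, all independent. Let $\omega_i$ be bounded deterministic weights with $m^{-1}\sum_i\omega_i^2\to\omega^2$, where $\omega\ge0$. Then*

$$
\sqrt{\frac{D_j}{md}}\ \max_{u\in\mathbb S}\sum_i\omega_i\xi_iQ_j(\langle u,w_i\rangle)\to\omega E_j\quad\text{in }L^1 .
$$

*Proof.* For $j=1$, the left side is $|\sum_i\omega_i\xi_iw_i|/\sqrt m$. Its square has mean $\omega^2+o(1)$ and variance $O(1/m+1/d)$, which suffices.

For $j\ge2$, we apply Lindeberg's method to a smoothed maximum, following [27]. Let

$$
X_i(u)=\omega_i\xi_i\sqrt{D_j/m}\,Q_j(\langle u,w_i\rangle),\qquad X_i'(u)=\omega_i\langle G_i,Y_j(u)\rangle/\sqrt m ,
$$

with independent standard Gaussian vectors $G_i$. These fields are centered and have the same covariance. By Lemma A.2, $\mathbb E\max_u\sum_iX_i'(u)=(\omega E_j+o(1))\sqrt d$.

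Replace $\xi_i$ by $\xi_i1\{|\xi_i|\le\log d\}$, rescaled to unit variance. This changes the maximum by $o(1)$ in $L^1$, because the discarded tails are smaller than any power of $d$. Both sums have Lipschitz constants of expectation $d^{O(1)}$. With another $o(1)$ error, we may restrict $u$ to a net of $e^{O(d\log d)}$ points. On this net, set

$$
F=\kappa^{-1}\log\sum_u\exp\Big(\kappa\sum_iX_i(u)\Big),\qquad\kappa=\sqrt d\,\log^2d .
$$

Then $F$ differs from the maximum by $O(\sqrt d/\log d)$.

Let $V(u)$ denote $\kappa X_i(u)$ or $\kappa X_i'(u)$. For every fixed $u$ and $q\in\{2,3\}$, we claim that

$$
\mathbb E\,|V|^qe^{2|V|}\lesssim(\kappa/\sqrt m)^q . \tag{C.1}
$$

For $X_i'$, this holds because $V$ is Gaussian and $\kappa/\sqrt m\to0$. For $X_i$, (S2) with $J=j$ gives $\mathbb E|V|^{2q}\lesssim(\kappa/\sqrt m)^{2q}$. With $J=2$, it gives

$$
|V|\lesssim d^{-\theta/2}(\log d)^3\,\big(1+d\langle u,w_i\rangle^2\big).
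$$

Since $\sqrt d\langle u,w_i\rangle$ is subgaussian, $\mathbb Ee^{4|V|}=O(1)$. The Cauchy–Schwarz inequality proves (C.1).

Now replace the $X_i$ by the $X_i'$ one at a time. Let $[\,\cdot\,]$ be the Gibbs average over the net for the current sum with its $i$-th term removed. The Gibbs weights are independent of $X_i$ and $X_i'$. Inserting the $i$-th term changes $\kappa F$ by

$$
\log[e^V]=[V]+\tfrac12\big([V^2]-[V]^2\big)+O\big([\,|V|^3e^{2|V|}\,]\big).
$$

To justify the remainder, note that the third derivative of $z\mapsto\log[e^{zV}]$ is a third cumulant under a tilted measure. For $0\le z\le1$, its absolute value is at most

$$
8\,[\,|V|^3e^{|V|}\,]\,[e^{|V|}]\le8\,[\,|V|^3e^{2|V|}\,],
$$

by Jensen's inequality and Chebyshev's association inequality.

The first two terms of the expansion have the same expectation for $X_i$ and $X_i'$. By (C.1), all replacements together change $\mathbb EF$ by $O(\kappa^2/\sqrt m)$. This is $o(\sqrt d)$ because $m\gtrsim d^{1+\theta}$.

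Finally, $|\log[e^V]|\le[\,|V|e^{|V|}\,]$. By (C.1), removing one term changes $F$ by $O(m^{-1/2})$ in $L^2$. The Efron–Stein inequality gives $\operatorname{Var}F=O(1)$, which completes the proof. ∎

For the training inputs of Theorem 4.1 and every fixed $j\ge p$, it follows that

$$
\mathbb E\sup_u\Big|\sum_{i\le Cn}\xi_iQ_j(\langle u,w_i\rangle)\Big|\lesssim d^{\theta/2}. \tag{C.2}
$$

For $j=p$, this is Lemma C.2 together with sign symmetry. For $j>p$, we first add independent terms until there are $C\lceil d^{j-1+\theta}\rceil$ of them. By Jensen's inequality, this can only increase the expectation.

### C.3 Harmonic components of the trained network

Split $f=\bar f+R$, where

$$
\bar f=\Theta(\cdot,X)T^{-1}y^*(X),\qquad R=f_0+\Theta(\cdot,X)\alpha,\qquad\alpha=T^{-1}\big(\tau\xi-f_0(X)\big).
$$

The function $y^*$ has bounded $\Theta$-norm because $B_0\succ0$. By (S6), $|\Delta_\delta\bar f|\lesssim|\delta|^{1/2}$. It therefore suffices to study $R$.

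**The kernel matrix.** We use the decomposition into low and high degrees from [19]. Let $\Psi$ be the block diagonal matrix whose $i$-th row contains $(\sqrt{D_j}\,Y_j(w_i))_{j\le k}$ in block $c_i$. Then

$$
T=\Psi\Lambda\Psi^\top+H,
$$

where $\Lambda$ acts as $\tilde B_j\otimes I/D_j$ in degree $j$, and $H$ consists of $\lambda I$ and the degrees above $k$. We have $\|\Lambda^{-1}\|\lesssim d^k=o(n)$.

Write $f_0(X)=\Psi a_0+f_{0,>k}(X)$ and $\eta=\tau\xi-f_{0,>k}(X)$. Given $X$, the vectors $a_0$ and $\eta$ are independent, and $\operatorname{Cov}a_0\lesssim\Lambda$. Put $H_0=\operatorname{diag}(\beta_{c_i})$. On an event of probability $1-o(1)$ determined by $X$, the following hold in operator norm:

$$
\Psi^\top\Psi/n=I+o(1),\qquad H=H_0+o(1),\qquad\operatorname{Cov}(\eta\mid X)=\operatorname{diag}(\nu_{c_i})+o(1). \tag{C.3}
$$

The first relation follows from the matrix Chernoff inequality [28]. In each block, the rows are independent and isotropic, with squared norm $O(d^k)=o(n/\log d)$.

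For the other two, we use [19, Proposition 3]. It implies that, for fixed $j$ and $O(d^s)$ independent uniform points with $s<j$, the matrix $(Q_j(\langle w_i,w_{i'}\rangle))_{i,i'}$ differs from $I$ by $o_P(1)$ in operator norm. This controls the off-diagonal part of each fixed degree above $k$. All off-diagonal inner products are $O(\sqrt{\log d/d})$ with high probability. By (S2), the degrees above a fixed $J'>2s$ contribute an off-diagonal part of norm $O(n(\log d/d)^{J'/2})=o(1)$. The diagonals converge by (S3).

From now on, covariances are conditional on $X$ in this event. Since $T\gtrsim I$, we have $\operatorname{Cov}(\tau\xi-f_0(X))\lesssim T$. With (S6), this gives

$$
\operatorname{Cov}\alpha\lesssim T^{-1}\lesssim I,\qquad\operatorname{Cov}R\lesssim\Theta . \tag{C.4}
$$

**Degrees $j\le k$.** Put $W=\Lambda^{-1}+\Psi^\top H^{-1}\Psi$, so that $\Lambda\Psi^\top T^{-1}=W^{-1}\Psi^\top H^{-1}$. The vector of low-degree coefficients of $R$ is

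$$
a=a_0+\Lambda\Psi^\top\alpha=W^{-1}\Psi^\top H^{-1}\eta+W^{-1}\Lambda^{-1}a_0 . \tag{C.5}
$$

By (C.3), $W/n=\operatorname{diag}(\beta)^{-1}\otimes I+o(1)$. The last term of (C.5) has covariance of norm $O(d^k/n^2)=o(1/n)$. Applying (C.3) to the other term gives

$$
n\operatorname{Cov}a=\operatorname{diag}(\nu)\otimes I+o(1). \tag{C.6}
$$

Taking matrix square roots, we can write $\sqrt n\,a=(\operatorname{diag}(\nu)^{1/2}\otimes I+o(1))G$ with $G$ standard Gaussian. Gaussian comparison and Lemma A.2 control the $o(1)$ term. For $1\le j\le k$ and uniformly in $u\in\mathbb S$, we obtain

$$
R_j(c,u)=\sqrt{D_j/n}\,\Big(\sqrt{\nu_c}\,\langle G^{(j,c)},Y_j(u)\rangle+o_P(\sqrt d)\Big), \tag{C.7}
$$

where the $G^{(j,c)}$ are the independent blocks of $G$.

**Degrees $j\ge p$.** Here

$$
R_j(c,u)=f_{0,j}(c,u)+\sum_i\tilde B_j(c,c_i)\,\alpha_i\,Q_j(\langle u,w_i\rangle). \tag{C.8}
$$

The first term is uniformly $O_P(\sigma_0\sqrt d)$. By (C.4), Gaussian comparison and (C.2), the second is uniformly $O_P(d^{\theta/2})$. In both cases of (5), it follows that

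$$
\sup_u|R_j(c,u)|=O_P(d^{p\gamma_p})\qquad\text{for every fixed }j\ge p . \tag{C.9}
$$

### C.4 Derivation of Theorem 4.1

**Part (a).** By (C.4), Lemma C.1 applies on each sphere, with $J>\max(p,1/\gamma)$. Let $|\delta|\le rd^{-\gamma}$.

For $j\le k$, (C.7) gives $R_j(c,\delta)=O_P(d^{(1+j-s)/2-j\gamma})$ uniformly. This tends to zero for $j<k$, and it is $O_P(d^{k(\gamma_k-\gamma)})$ for $j=k$. For $j\ge p$, (C.9) gives $O_P(d^{p\gamma_p-j\gamma})$. Thus only $j=\ell$ can survive, and this term is $O_P(1)$. Since $1+|\delta|^2\to1$, part (a) holds with $\Phi_c(\delta)=R_\ell(c,\delta)$.

**Part (b).** We first prove that, for every fixed $e\in\mathbb R^C$,

$$
d^{-\ell\gamma}\max_{u\in\mathbb S}\sum_ce_cR_\ell(c,u)\to E_\ell\sqrt{e^\top\Sigma_\ell e}\quad\text{in probability}. \tag{C.10}
$$

If $\ell=k$, this follows from (C.7), Lemma A.2 and $D_k\sim d^k/k!$. If $\ell=p$ and $\sigma_0>0$, the sum in (C.8) is $o_P(\sqrt d)$, so the claim follows from (A.1) and Lemma A.2.

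Now let $\ell=p$ and $\sigma_0=0$. The equation $T\alpha=\tau\xi$ reads $H\alpha=\tau\xi-\Psi a$. Hence

$$
\alpha=\tau H_0^{-1}\xi-H_0^{-1}\Psi a+(I-H_0^{-1}H)\alpha .
$$

We substitute these three terms into (C.8) and put $\omega_i=(\tilde B_pe)_{c_i}/\beta_{c_i}$. By Lemma C.2, the first term gives the limit (C.10). The third term has covariance $o(1)$, so it contributes $o_P(d^{\theta/2})$ by Gaussian comparison and (C.2).

The second term contributes at most

$$
\sup_u\Big|\sum_i\omega_i(\Psi a)_i\,Q_p(\langle u,w_i\rangle)\Big| .
$$

By (C.6) and Gaussian comparison, we may replace $a$ by a vector $a'\sim\mathcal N(0,I/n)$ independent of $X$, at the cost of a constant factor in conditional expectation. We then drop the restriction to the event (C.3) and average over $X$.

Given $a'$, the summands are independent. They are centered because $(\Psi a')_i$ is a polynomial of degree at most $k<p$ in $w_i$. Symmetrization allows us to insert independent standard Gaussian multipliers, at the cost of another constant. Gaussian comparison then extracts the factor $\max_i|(\Psi a')_i|$. Its expectation given $X$ is $O(\sqrt{d^k\log d/n})=o(1)$. By (C.2), this contribution is also $o_P(d^{\theta/2})$, which proves (C.10).

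Every subsequence has a further subsequence along which (C.10) holds almost surely for all rational $e$. Along it, the support functions of the sets $\{\Phi(\delta):|\delta|\le rd^{-\gamma}\}$ converge to that of the ellipsoid. Their convex hulls therefore converge to the ellipsoid in Hausdorff distance.

Each boundary point of the ellipsoid is the unique maximizer of a linear functional. It is thus the limit of the maximizers of that functional over the sets themselves. By homogeneity of $\Phi$, the sets are star-shaped about zero, so interior points are limits as well. Compactness of the ellipsoid gives (b). ∎

### C.5 Derivation of Corollary 4.2

By (C.6), the part of $R$ of degree at most $k$ has expected squared norm $O(d^k/n)$. Write $y^*(X)=\Psi a^*$, where $a^*$ is supported in degree zero. The low-degree coefficient vector of $\bar f-y^*$ is $-W^{-1}\Lambda^{-1}a^*$, which has norm $O(1/n)$.

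Every $h$ in the kernel space satisfies $\|h_{>k}\|^2\lesssim\|h\|_\Theta^2/D_p$. We have $\|\bar f\|_\Theta=O(1)$. Since $\sigma_0=0$, (C.4) gives

$$
\mathbb E\big[\|R\|_\Theta^2\mid X\big]\lesssim\operatorname{tr}\big(\Theta(X,X)T^{-1}\big)\le Cn.
$$

Hence $\|f-y^*\|^2=O_P(d^k/n+n/d^p)=o_P(1)$.

Together with Theorem 4.1(a), this shows that $f(x\oplus\delta)-y^*_c-\Phi_c(\delta)\to0$ in $L^2$, uniformly in $\delta$. The maximum of $-y^*_cb_c$ over $b$ in the limiting ellipsoid is $r^\ell E_\ell\sqrt{\Sigma_\ell(c,c)}$. It is below one for every $c$ when $r<r_*$, and above one for some $c$ when $r>r_*$. Under the last condition of the corollary, the ellipsoid contains $-zy^*$ for some $z>1$. Chebyshev's inequality gives the three conclusions. ∎

## D Kernels of deep ReLU networks

Let $\phi$ be the ReLU, and let $\sigma_w,\sigma_b>0$ be the weight and bias scales. The kernels start from

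$$
K^1=\Theta^1=\sigma_w^2\big(\langle\mu_c,\mu_{c'}\rangle+\rho_c\rho_{c'}\langle w,w'\rangle\big)+\sigma_b^2
$$

and satisfy the recursion [17, 18]

$$
K^{l+1}=\sigma_w^2\,\mathbb E[\phi(z)\phi(z')]+\sigma_b^2,\qquad
\Theta^{l+1}=K^{l+1}+\sigma_w^2\,\Theta^l\,\mathbb E[\phi'(z)\phi'(z')].
$$

Here $(z,z')$ is centered Gaussian with covariance given by $K^l$.

By the Hermite expansion, both expectations have the form $\sum_m\chi_m(c)\chi_m(c')K^l(x,x')^m$. The Schur product theorem then gives (1) with $0\preceq A_j^l\preceq B_j^l$. The traces are summable because $\Theta^l(x,x)$ is finite. For $\phi$ we have $\chi_1=1/2$, so $A_j^{l+1}\succeq\sigma_w^2A_j^l/4$. It thus suffices to prove positive definiteness for $l=2$.

Let $\varphi_c$ be the density of $\mathcal N(0,\sigma_w^2\rho_c^2)$. Condition on the bias $z_0$ of a first-layer unit and on its weights $v$ acting on $\mu_c$. The Hermite expansion in the remaining weights shows that $A_j^2$ dominates a positive multiple of the second moment matrix of

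$$
\Big(\rho_c^j\,(\phi*\varphi_c)^{(j)}(z_0+\langle v,\mu_c\rangle)\Big)_{c\le C}.
$$

If $e$ is in the kernel of this matrix, the corresponding linear combination vanishes for all $(z_0,v)$. We differentiate twice in $z_0$, use $(\phi*\varphi_c)''=\varphi_c$, and take the Fourier transform in $z_0$. This gives

$$
\sum_ce_c\rho_c^j\exp\big(i\omega\langle v,\mu_c\rangle-\sigma_w^2\rho_c^2\omega^2/2\big)=0\qquad\text{for all }v\text{ and all }\omega\ne0 .
$$

These exponentials in $(\omega v,\omega^2)$ have distinct exponents, so $e=0$. This proves (i).

For two points on the same sphere with $\langle w,w'\rangle=t$, the Lipschitz property of $\phi$ shows inductively that the correlation of $(z,z')$ is $1-O(1-t)$. Moreover,

$$
\mathbb E[\phi'(z)\phi'(z')]=\frac12-\frac{\arccos\operatorname{corr}(z,z')}{2\pi}=\frac12-O(\sqrt{1-t}).
$$

Induction in the recursion for $\Theta^l$ proves (ii). ∎

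## References

[1] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[2] S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard. Universal adversarial perturbations. CVPR, 2017.

[3] S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard, S. Soatto. Robustness of classifiers to universal perturbations: a geometric perspective. ICLR, 2018.

[4] V. Khrulkov, I. Oseledets. Art of singular vectors and universal adversarial perturbations. CVPR, 2018.

[5] E. Dohmatob, C. Guo, M. Goibert. Origins of low-dimensional adversarial perturbations. arXiv:2203.13779, 2022.

[6] G. Vardi, G. Yehudai, O. Shamir. Gradient methods provably converge to non-robust networks. NeurIPS, 2022.

[7] S. Frei, G. Vardi, P. L. Bartlett, N. Srebro. The double-edged sword of implicit bias: generalization vs. robustness in ReLU networks. NeurIPS, 2023.

[8] O. Melamed, G. Yehudai, G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. NeurIPS, 2023.

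[9] A. Bastounis, A. C. Hansen, V. Vlačić. The mathematics of adversarial attacks in AI. arXiv:2109.06098, 2021.

[10] A. Daniely, H. Shacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. NeurIPS, 2020.

[11] P. L. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.

[12] A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.

[13] Y. Wang, E. Ullah, P. Mianjy, R. Arora. Adversarial robustness is at odds with lazy training. NeurIPS, 2022.

[14] E. Dohmatob, A. Bietti. On the (non-)robustness of two-layer neural networks in different learning regimes. arXiv:2203.11864, 2022.

[15] Y. Hao, T. Zhang. The surprising harmfulness of benign overfitting for adversarial robustness. arXiv:2401.12236, 2024.

[16] J. Peng, Y. Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070, 2026.

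[17] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[18] J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

[19] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Annals of Statistics 49, 2021.

[20] J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.

[21] A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. Communications on Pure and Applied Mathematics 66, 2013.

[22] E. Subag. The complexity of spherical $p$-spin models: a second moment approach. Annals of Probability 45, 2017.

[23] R. Karakida, S. Akaho, S. Amari. Pathological spectra of the Fisher information metric and its variants in deep neural networks. arXiv:1910.05992, 2019.

[24] T. Liang, A. Rakhlin, X. Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. COLT, 2020.

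[25] E. Subag. Following the ground states of full-RSB spherical spin glasses. Communications on Pure and Applied Mathematics 74, 2021.

[26] K. Atkinson, W. Han. Spherical Harmonics and Approximations on the Unit Sphere: An Introduction. Springer, 2012.

[27] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[28] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 2012.
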